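# Marginal Likelihood of Linear Dynamical Systems and Other Singular Models at Polylogarithmic Cost

Claude

*Autonomous unpublished manuscript*

**SUMMARY** The dimension of the hidden state of a linear dynamical system can be identified by comparing marginal likelihoods. The model is singular, and asymptotic theory determines its marginal likelihood only up to an unknown factor. Naito and Yamazaki remarked that the singularities also make the posterior hard to sample. The present paper gives one algorithm that, for every fixed model and every realizable true system, computes the marginal likelihood of $n$ sequences to any prescribed relative error and samples the posterior, at a cost polynomial in $\ln n$. It needs no information about the singularities. Its proposals are common zeros of random polynomials interpolated at earlier samples. The guarantee extends to every model whose excess negative log likelihood is comparable to $n$ times a polynomial. When the largest pole of the zeta function is simple, the number of likelihood evaluations is optimal up to powers of $\ln\ln n$. In contrast, the exchange Monte Carlo method with spherical proposals needs nearly $\sqrt n$ steps per effective sample on ordinary linear systems.

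***key words:*** *Bayesian learning, singular models, system identification, Monte Carlo methods, resolution of singularities*

## 1. Introduction

Linear dynamical systems (LDS) explain a time series by a hidden state that evolves linearly. The dimension of this state is rarely known. The Bayes method selects it by the marginal likelihood and estimates the state by averaging over the posterior. Both tasks require integration over the parameter space.

In a regular model the posterior is nearly normal, and the integration need not become harder as the sample size $n$ grows [5]. In a singular model the posterior concentrates near an algebraic set with crossings and cusps. Its widths are different powers of $n$, which vary with the position and the direction. Watanabe's theory [2] describes the log marginal likelihood up to a bounded random error. The criteria based on this theory [3], [4] do not determine the marginal likelihood to a small relative error.

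Naito and Yamazaki [1] analyzed the singularities of LDS when the true process is white noise. They examined a Monte Carlo sample from a posterior that concentrates at the crossing of two planes, and concluded that such posteriors demand especially accurate sampling. This raises a basic question: *how much computation does a singularity really cost?*

The usual tool for singular models is the exchange Monte Carlo method [7]. Its exchange ratio is known asymptotically [8], but that ratio does not bound the running time. For multi-well potentials, Son [9] bounds the relaxation time by a power of the inverse temperature, which here is $n$. Manifold lifting [6] is designed for concentration on a smooth manifold with a Jacobian of full rank. Algebraic geometry has been used to compute asymptotic exponents [11], to integrate over toric varieties [12], and to design variational approximations [13]. The lack of sampling guarantees for singular posteriors is discussed in [10]. We know of no earlier sampler with a polylogarithmic bound on the number of likelihood evaluations at general singularities.

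The present paper constructs such a sampler. It uses only values of the likelihood and the prior, and its only tuning parameter is the population size. The main idea is that the coordinates of a resolution of singularities are ratios of polynomials. We show that, for this reason, a bounded number of nearby samples suffices to build a proposal that fits the posterior in those coordinates, at every scale. The resolution appears only in the proof. We also prove a polynomial lower bound for the exchange method on LDS. Earlier lower bounds for that method, such as [23], concern multimodal distributions.

Several ingredients are known. The density of zeros of random polynomials is due to Edelman and Kostlan [14]. Such zeros have been used to integrate over a given variety [15], [16], with adapted mixtures in [15]. Proposals built from other samples appear in [17], and proposals along interpolating curves in [18]. The outer loop is population Monte Carlo [19], with the mixture weights of [20] and a treatment of large weights similar to [21].

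Section 2 introduces the Bayesian setting. Section 3 presents the algorithm and the theorems, which are proved in Sect. 4. Sections 5 and 6 contain discussions and conclusions.

## 2. Bayesian Parameter Learning in Singular Models

Let $X^n=(X_1,\dots,X_n)$ be independent samples from a true density $p^*(X)$. Let $p(X|\omega)$ be a learning model with prior density $\varphi$ on $W\subset\mathbf R^d$. The likelihood, the marginal likelihood and the Kullback information are

$$L(\omega)=\prod_{i=1}^n p(X_i|\omega),\qquad Z=\int_W L\varphi\,d\omega,\qquad H(\omega)=\int p^*(X)\ln\frac{p^*(X)}{p(X|\omega)}\,dX .$$

We write $f\lesssim g$ if $f\le cg$ for a constant $c$, and $f\asymp g$ if also $g\lesssim f$. The prior mass of a set $E$ is $\varphi(E)$. We use two assumptions.

**(A1)** The set $W$ is compact, semialgebraic, and the closure of its interior. On $W$, the prior is bounded above and below by constant multiples of a finite product of real powers of absolute values of nonzero polynomials.

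**(A2)** There are a nonzero polynomial $K$, nonnegative on $W$ and with a zero in $W$, and a number $B\ge1$ with the following property. For some choice of the additive constant, $U=-\ln L+\text{const}$ satisfies

$$nK/B-B\le U\le BnK+B\quad\text{on }W. \tag{1}$$

Assumption (A1) includes uniform, truncated normal and Dirichlet priors. Assumption (A2) requires no smoothness of $L$. We verify it for LDS in Sect. 4.3, with $K\asymp H$.

Define $\lambda>0$ and the integer $m\ge1$ by

$$\zeta(z)=\int_W K^z\varphi\,d\omega\asymp(z+\lambda)^{-m}\qquad(z\downarrow-\lambda).$$

Their existence follows from Lemma 1 below. In the usual setting [1], [2], $-\lambda$ is the largest pole of the zeta function and $m$ is its order.

For $0\le\beta\le1$, put

$$Z_\beta=\int_W e^{-\beta U}\varphi\,d\omega,\qquad \pi_\beta=e^{-\beta U}\varphi/Z_\beta .$$

The posterior is $\pi_1$.

## 3. Computation of the Marginal Likelihood

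This section formulates the model and the algorithm, and then states the results.

### 3.1 Formulation of Linear Dynamical Systems

As in [1], each sample is a sequence $X=(x_1,\dots,x_T)$ of fixed length $T\ge2$. The model is

$$z_{t+1}=Az_t+Dw_t,\qquad x_t=Cz_t+v_t,$$

where $z_t,w_t\in\mathbf R^q$, $x_t,v_t\in\mathbf R^p$, and the noises $w_t,v_t$ are independent and standard normal. The parameter is $\omega=(A,C,D,z_1)$. The initial state may also be fixed at $z_1=0$. The true distribution is an LDS of arbitrary dimension $q^*\ge0$. A model *realizes* it if $H$ has a zero in $W$.

### 3.2 Formulation of the Algorithm

Fix a degree $N\ge1$ and put $\nu=\binom{N+d}{d}$. Nodes $y_1,\dots,y_\nu\in\mathbf R^d$ are *unisolvent* if no nonzero polynomial of degree at most $N$ vanishes at all of them. They then have Lagrange polynomials $\ell=(\ell_1,\dots,\ell_\nu)^\top$ of degree at most $N$, defined by $\ell_i(y_l)=\delta_{il}$.

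**Root proposal.** Draw $d$ polynomials of degree at most $N$ whose values at the nodes are independent standard normal variables. By Bézout's theorem, they have at most $N^d$ nondegenerate common real zeros. Return one of these zeros, each with probability $N^{-d}$. With the remaining probability, return nothing.

Almost surely all common real zeros are nondegenerate. By [14, Theorem 7.1], their expected number in a Borel set is $2/|S^d|$ times the integral over that set of the volume element of the map $\omega\mapsto\ell/|\ell|$. Here $|S^d|$ is the volume of the unit $d$-sphere. The returned point therefore has the subprobability density

$$\rho(\omega)=\frac{2}{N^d|S^d|}\,\frac{\sqrt{\det\Lambda^\top\Lambda}}{|\ell|^{d+1}},\qquad \Lambda=(\ell,\partial_1\ell,\dots,\partial_d\ell). \tag{2}$$

It is positive everywhere, since the $\ell_i$ span a space containing all affine functions.

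**Algorithm.** Let $M$ be the population size. Put $h=\lceil\sqrt M\rceil$, $J=\lceil\log_2n\rceil$ and $\beta_j=2^{j-J}$. Start with $M$ proposals, all equal to the prior. For the levels $j=0,\dots,J$, do the following.

1. Run the current proposals independently, and denote their densities by $\rho_1,\dots,\rho_M$. If the $i$th returns a point $\omega_i\in W$, give it the weight
$$r_i=\frac{\varphi(\omega_i)L(\omega_i)^{\beta_j}}{\sum_{l=1}^M\rho_l(\omega_i)} .$$
Otherwise put $r_i=0$.
2. If $j=J$, output $\hat Z=\sum_ir_i$ and a point $\hat\omega$ equal to $\omega_i$ with probability $r_i/\hat Z$, and stop. If $\hat Z=0$, the point is arbitrary.
3. Delete the $h$ largest weights. Normalize the others to obtain a distribution $\hat\pi$ on the sampled points.
4. Build $M$ new proposals independently. For each, choose $N\ge1$ with probability $2^{-N}$, draw $\binom{N+d}{d}$ nodes independently from $\hat\pi$, and take their root proposal. Use the prior instead if the nodes are not unisolvent or no positive weight remains.

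The algorithm does not use $K$, $B$, $\lambda$ or $m$. It evaluates the likelihood at most $M(J+1)$ times.

We count the remaining work in exact real arithmetic. Elementary functions, random draws, evaluation of the prior and extraction of the real roots of a univariate polynomial are primitive operations. For fixed $d$, running a root proposal and evaluating Eq. (2) cost a polynomial in $N$ [24]. Since $N$ has a geometric tail, the expected number of operations is $O(M^2\ln n)$.

### 3.3 The Main Results

**Theorem 1:** Assume (A1) and (A2). Then $E[\hat Z]=Z$. Moreover, there is a constant $\kappa$, depending only on $W,\varphi,K$ and $B$, with the following property. If $n\ge16$, $0<\epsilon\le1/2$ and

$$M\ge\epsilon^{-\kappa}(\ln n)^{\kappa(m-1)}(\ln\ln n)^2, \tag{3}$$

then

$$\Pr\big(|\hat Z/Z-1|>\epsilon\big)\le\epsilon,\qquad \sup_E\big|\Pr(\hat\omega\in E)-\pi_1(E)\big|\le\epsilon .$$

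The probabilities refer to the randomness of the algorithm, and $E$ ranges over Borel sets.

Thus the total cost is polynomial in $\ln n$ and $1/\epsilon$. If $m=1$ and $\epsilon$ is fixed, $O(\ln n\,(\ln\ln n)^2)$ likelihood evaluations suffice, however complicated the singularities are. Section 5 shows that this is nearly optimal.

**Corollary 1:** Let the true distribution be any LDS, and let $\delta>0$. The following statements hold with probability at least $1-\delta$ over $X^n$, with $\kappa$ independent of $n$, $\epsilon$ and the data.

(a) The conclusions of Theorem 1 hold for any given LDS model that satisfies (A1) and realizes the true distribution.

(b) Consider finitely many dimensions $q$, with equal prior probabilities and with models satisfying (A1). Suppose that at least one realizes the true distribution. Run the algorithm on each model, with $M$ as in Eq. (3) for the largest $m$ among the realizing models. For $n\ge n_0(\epsilon,\delta)$, with probability at least $1-\epsilon$, every ratio $\hat Z_q/\sum_{q'}\hat Z_{q'}$ is within $\epsilon$ of the posterior probability of $q$.

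The LDS likelihood depends only on the sample mean and covariance. After one pass through the data, the whole identification therefore has polylogarithmic cost.

For comparison, an *exchange chain* has finitely many replicas $\omega_1,\omega_2,\dots$ at inverse temperatures in $[0,1]$, the first being $1$. Each step is chosen with state-independent probabilities. It is either a Metropolis exchange of two replicas, or a Metropolis update of one replica with proposal $\mathcal N(\omega_i,\sigma^2I)$. The scale $\sigma$ is drawn from an arbitrary distribution attached to that replica. All these choices may depend on $n$ and on the data. The chain starts from the product of the tempered posteriors, which is stationary.

**Theorem 2:** Let the true system be controllable and observable, with $\operatorname{rank}D^*=s$, where $1\le s<q^*\le q$ and $T\ge2q^*$. Let $W=\{\|A\|,\|C\|,\|D\|,\|z_1\|\le\varrho\}$ in the Frobenius norm. Suppose that the model realizes the true distribution and that $\varphi\asymp1$ on $W$. Put $\gamma=(q^*-s)(q-s)$.

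For all $\delta,v>0$ there is $c>0$ such that, for large $n$, the following holds with probability at least $1-\delta$ over $X^n$. Every exchange chain and every 1-Lipschitz function $f$ with posterior variance at least $v$ satisfy

$$\lim_{t\to\infty}t\operatorname{Var}\Big[\frac1t\sum_{i=1}^tf\big(\omega_1^{(i)}\big)\Big]\ge\frac{c\,n^{\min\{1/2,\,\gamma/8\}}}{(\ln n)^2}, \tag{4}$$

where $\omega_1^{(i)}$ is the first replica after $i$ steps. For small $v$, the entries of $D$ are such functions.

For example, a scalar autoregressive signal of order at least three, observed in white noise, has $s=1$ and $\gamma\ge4$. The exponent is then $1/2$.

## 4. Proofs of the Results

Section 4.1 divides the parameter space into cells and shows that nodes in one cell give a good proposal for the next. Sections 4.2, 4.3 and 4.4 prove Theorem 1, Corollary 1 and Theorem 2, respectively. In Sects. 4.1 and 4.2, constants depend only on $W,\varphi,K$ and $B$. The letters $c,c'$ denote positive constants that may change between occurrences.

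### 4.1 Basic Lemmas

We use Hironaka's theorem in the following form [25], [26, Ch. 3]. For a nonzero real polynomial $G$, there are a smooth variety over $\mathbf R$ and a proper birational morphism $\Phi$ from it to affine space such that $\Phi$ is an isomorphism over $\{G\ne0\}$ and $G\circ\Phi$ has simple normal crossings.

**Lemma 1:** There are finitely many maps $g$, called charts, each given by real power series converging near the complex polydisc $\{|u_i|\le2\}$, with the following properties.

(i) The sets $g((0,1]^d)$ lie in $W$ and cover it up to a null set.

(ii) For each chart there are integers $a_i\ge0$ and reals $b_i>0$ such that, on $(0,1]^d$,

$$K(g(u))\asymp\prod_iu_i^{a_i},\qquad \varphi(g(u))\,|\det g'(u)|\asymp\prod_iu_i^{b_i-1}.$$

(iii) For each chart there are polynomials $P_0,\dots,P_d$ in $\omega$ such that $P_i(g(u))=u_iP_0(g(u))$ for $i\ge1$, and $|P_0(g(u))|$ is comparable to a monomial on $(0,1]^d$. In particular, $g$ is injective there.

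**Proof:** Let $G$ be the product of $K$, the polynomials in the prior, and the nonzero polynomials describing $W$. At each real point of the resolution, the local ring has regular parameters $u_1,\dots,u_d$ in which $G\circ\Phi$ is a unit times a monomial. These are analytic local coordinates. They are also rational functions of $\omega$, because $\Phi$ is birational.

The local ring is factorial. Hence any element whose divisor is supported in that of $G\circ\Phi$ is a unit times a monomial. This applies to the factors of $G$ and to the Jacobian of $\Phi$.

It also applies to the denominator of $u_i$, written in lowest terms as a function of $\omega$. Otherwise the strict transform of an irreducible factor of this denominator would pass through the point. Then $u_i$ would have a pole along it, contradicting regularity. Let $P_0$ be the product of the denominators, and put $P_i=u_iP_0$.

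The real points of $\Phi^{-1}(W)$ form a compact set. Cover it by finitely many small coordinate cubes on whose closures the units do not vanish, and split each cube into orthants. The polynomials describing $W$ have constant signs on each orthant. Keep the orthants mapped into $W$, and reflect and rescale their coordinates. Finally, $b_i>0$ because $\varphi$ is integrable. **(End of Proof)**

By Lemma 1, $\zeta(z)\asymp\sum_g\prod_i(a_iz+b_i)^{-1}$ for bounded real $z$ in the region of convergence. Thus $\lambda$ is the smallest ratio $b_i/a_i$. Call an index *critical* if $b_i=\lambda a_i$. Then $m$ is the largest number of critical indices in one chart.

For a chart $g$ and a vector $k$ of nonnegative integers, define the *cell*

$$Q=\{g(2^{-k}x):x\in(1/2,1]^d\},\qquad 2^{-k}x=(2^{-k_i}x_i)_i .$$

A *child* of $Q$ is obtained by increasing one $k_i$ by one. Cells of the same chart are disjoint, so the overlap of all cells is bounded. Put $t(Q)=a\cdot k$ and $e(Q)=(b-\lambda a)\cdot k\ge0$. Then

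$$K\asymp2^{-t(Q)}\ \text{on }Q,\qquad \varphi(Q)\asymp2^{-\lambda t(Q)-e(Q)}. \tag{5}$$

Let $\bar a$ be the largest $a_i$ in any chart. For an integer $R\ge\bar a$, define

$$\mathcal C_j=\{Q:\ e(Q)\le R,\ \ j-\log_2R\le t(Q)\le j+R\}.$$

For $j\le J$, this family has $O((J+R)^d)$ members. Write $Z^{(j)}=Z_{\beta_j}$ and $\pi^{(j)}=\pi_{\beta_j}$. The constants below do not depend on $R$.

**Lemma 2:** For $0\le j\le J$, the following hold.

(a) $Z^{(j)}\asymp\varphi(K\le2^{-j})\asymp2^{-\lambda j}(j+1)^{m-1}$.

(b) The $\pi^{(j)}$-mass outside the cells of $\mathcal C_j$ is $O(\exp(-cR))$.

(c) If $E\subset Q\in\mathcal C_j$, then $\pi^{(j)}(E)\gtrsim\exp(-c'R)\,(J+1)^{1-m}\varphi(E)/\varphi(Q)$.

(d) Every cell satisfies $\varphi(Q)\sup_Q\exp(-\beta_jU)\lesssim Z^{(j)}$.

**Proof:** Fix the noncritical coordinates of $k$. There are at most $(t+1)^{m-1}$ choices of the others with $a\cdot k=t$. Summing geometric series in the noncritical coordinates gives

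$$\sum_{Q:\,t(Q)=t}2^{-e(Q)/2}\lesssim(t+1)^{m-1}. \tag{6}$$

Conversely, at least $c(j+1)^{m-1}$ cells have $e(Q)=0$ and $j\le t(Q)\le j+\bar a$. To obtain them, take a chart with $m$ critical indices, choose $m-1$ critical coordinates at most $j/(m\bar a)$, and adjust the last one. These two counts and Eq. (5) give the estimate for $\varphi(K\le2^{-j})$, for every $j\ge0$.

Since $n\beta_j\asymp2^j$, Eq. (1) gives

$$\exp(-c'2^{j-t(Q)})\lesssim\exp(-\beta_jU)\lesssim\exp(-c2^{j-t(Q)})\quad\text{on }Q. \tag{7}$$

The second count now gives the lower bound for $Z^{(j)}$. With $i=t-j$, Eqs. (5)–(7) give

$$Z^{(j)}\lesssim2^{-\lambda j}(j+1)^{m-1}\sum_{i\in\mathbf Z}(1+|i|)^{m-1}2^{-\lambda i}\exp(-c2^{-i}).$$

The series converges, which proves (a). Its terms with $i>R$ or $2^{-i}>R$ sum to $O(\exp(-cR))$. By Eq. (6), restricting to $e(Q)>R$ gains a factor $2^{-R/2}$. This proves (b). Statements (c) and (d) follow from (a) and Eqs. (5) and (7). **(End of Proof)**

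From now on, $N$ is the largest degree of the polynomials in Lemma 1 (iii), and $\nu=\binom{N+d}{d}$. The next lemma says that interpolation is uniformly stable on all cells, however thin or curved. Its first step is a version of the Bautin ideal argument (cf. [22]).

**Lemma 3:** Every cell $Q$ has subsets $E_1(Q),\dots,E_\nu(Q)$, each of prior mass at least $c\,\varphi(Q)$, with the following property. For any nodes $y_l\in E_l(Q)$ and any polynomial $P$ of degree at most $N$,

$$\sup_{x\in[0,1]^d}|P(g(2^{-k}x))|\lesssim\max_l|P(y_l)|. \tag{8}$$

In particular, the nodes are unisolvent.

**Proof:** Let $\mathcal P$ be the space of these polynomials, with any fixed norm. Write $P(g(u))=\sum_\alpha c_\alpha(P)u^\alpha$. By Cauchy's estimates, the functionals $c_\alpha\in\mathcal P^*$ satisfy $\|c_\alpha\|\lesssim2^{-|\alpha|}$.

The module $\mathcal P^*\otimes\mathbf R[u]$ is Noetherian. Its submodule generated by all $c_\alpha u^\alpha$ is therefore generated by those with $\alpha$ in a finite set $I$. Comparing coefficients shows that every $c_\alpha$ is a linear combination of the $c_{\alpha'}$ with $\alpha'\in I$ and $\alpha'\le\alpha$ coordinatewise. Since $I$ has finitely many subsets, the coefficients can be chosen of size $O(\|c_\alpha\|)$.

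Put $f(x)=P(g(2^{-k}x))=\sum_\alpha f_\alpha x^\alpha$. Because $2^{-k\cdot\alpha}\le2^{-k\cdot\alpha'}$ when $\alpha'\le\alpha$, we obtain

$$|f_\alpha|\le c\,2^{-|\alpha|}\max_{\alpha'\in I}|f_{\alpha'}|,$$

with $c$ independent of $k$. The power series satisfying this inequality, with the maximum equal to one, form a compact subset of $C^1([0,1]^d)$. None vanishes identically on $S=[5/8,7/8]^d$. Hence

$$\|f\|_{C^1([0,1]^d)}\lesssim\sup_S|f|,$$

uniformly in $k$.

The image of $S$ has nonempty interior, so the functions $f|_S$ form a space of dimension $\nu$. Choose $x^1,\dots,x^\nu\in S$ maximizing the absolute determinant of the values of a basis. Cramer's rule gives $\sup_S|f|\le\nu\max_l|f(x^l)|$. Therefore $\|f\|_{C^1}\le c'\max_l|f(x^l)|$.

This inequality persists, with $2c'$ in place of $c'$, when each $x^l$ moves within a ball of a sufficiently small fixed radius. Let $E_l(Q)$ be the image of that ball. Lemma 1 (ii) gives the bound on its mass. **(End of Proof)**

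**Lemma 4:** Let $y_l\in E_l(Q)$ for all $l$, and let $Q'$ be $Q$ or a child of $Q$. The root proposal with these nodes satisfies

$$\rho(\omega)\gtrsim\varphi(\omega)/\varphi(Q')\qquad(\omega\in Q').$$

**Proof:** On $Q\cup Q'$, write $\omega=g(2^{-k}x)$ with $x\in(1/4,1]^d$. Define the polynomials

$$F_0=\frac{P_0}{\sup_Q|P_0|},\qquad F_i=\frac{2^{k_i}P_i}{\sup_Q|P_0|}\quad(1\le i\le d).$$

By Lemma 1 (iii), $|F_0|\asymp1$ and $F_i=x_iF_0$ on $Q\cup Q'$. The $(d+1)\times\nu$ matrix $V=(F_i(y_l))$ thus has bounded entries.

Interpolation gives $F=V\ell$ for $F=(F_0,\dots,F_d)^\top$. Consequently,

$$\det(V\Lambda)=\det(F,\partial_1F,\dots,\partial_dF)=F_0^{d+1}\det\frac{\partial x}{\partial\omega}.$$

The Cauchy–Binet formula gives $|\det(V\Lambda)|^2\le\det(VV^\top)\det(\Lambda^\top\Lambda)$. Hence $\sqrt{\det\Lambda^\top\Lambda}\gtrsim|\det\partial x/\partial\omega|$.

Applying Eq. (8) to each Lagrange polynomial gives $|\ell|\lesssim1$ on $Q'$. Equation (2) and Lemma 1 (ii) now yield

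$$\rho(\omega)\gtrsim\Big|\det\frac{\partial x}{\partial\omega}\Big|\asymp2^{b\cdot k}\varphi(\omega)\asymp\frac{\varphi(\omega)}{\varphi(Q')}.$$

**(End of Proof)**

### 4.2 Proof of Theorem 1

We show by induction that the proposals at level $j$ cover every cell of $\mathcal C_j$. The same constant is recovered at each level, so the coverage does not deteriorate.

Multiplying $L$ by a constant does not affect the points or the ratio $\hat Z/Z$. We may therefore assume $L=\exp(-U)$. Given the proposals at level $j$, their runs are independent, and every Borel set $E\subset W$ satisfies

$$E\Big[\sum_ir_i1_E(\omega_i)\Big]=\sum_i\int_E\rho_i\frac{\varphi L^{\beta_j}}{\sum_l\rho_l}\,d\omega=Z^{(j)}\pi^{(j)}(E). \tag{9}$$

This proves unbiasedness.

By Lemmas 2 (c) and 3, there is a number

$$\theta=c\exp(-c'R)(J+1)^{1-m}\le1$$

such that $\pi^{(j)}(E_l(Q))\ge\theta$ for all $j$, $l$ and $Q\in\mathcal C_j$. By Eq. (5), we can also require $\varphi(Q)\ge\theta$ for $Q\in\mathcal C_0$. Put $\eta=2^{-N}(\theta/16)^\nu$. Let $c_0\le1$ be a valid constant in the lower bound of Lemma 4. Call level $j$ *good* if its proposals satisfy

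$$\sum_i\rho_i(\omega)\ge\frac{c_0M\eta}{2}\,\frac{\varphi(\omega)}{\varphi(Q)}\qquad(\omega\in Q\in\mathcal C_j).$$

Level $0$ is good, since its proposals equal $\varphi$.

At a good level, Lemma 2 (d) bounds the weight of every point in a cell of $\mathcal C_j$ by

$$\bar r=\frac{c_1Z^{(j)}}{M\eta},$$

where $c_1\ge1$ is a constant. Suppose that

$$\theta\eta M\ge4c_1h. \tag{10}$$

Condition on the proposals of a good level $j<J$.

*Weight of each set.* Let $E=E_l(Q)$ with $Q\in\mathcal C_j$. Its total weight is a sum of independent variables in $[0,\bar r]$, with mean at least $\theta Z^{(j)}$. By Chernoff's inequality, it is at least $\theta Z^{(j)}/2$, except with probability at most

$$\exp\big(-\theta Z^{(j)}/(8\bar r)\big)\le\exp(-h/2).$$

The deletion removes at most $h\bar r\le\theta Z^{(j)}/4$ from this weight.

*Total weight.* Put $\tau=4Z^{(j)}/h$ and $\Xi=\sum_i\min\{r_i/\tau,1\}$. Equation (9) gives $E[\Xi]\le h/4$. Since $\exp(x)\le1+2x$ on $[0,1]$, we have $E[\exp\Xi]\le\exp(h/2)$. Thus $\Xi<h$, except with probability at most $\exp(-h/2)$.

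When $\Xi<h$, fewer than $h$ weights exceed $\tau$, and all of them are deleted. The remaining weights sum to at most $\tau\Xi<4Z^{(j)}$. Outside these exceptional events, we conclude that

$$\hat\pi(E_l(Q))\ge\theta/16\qquad(Q\in\mathcal C_j,\ 1\le l\le\nu).$$

*New proposals.* Fix $Q\in\mathcal C_j$. Each new proposal has degree $N$ and has its $l$th node in $E_l(Q)$ for every $l$ with probability at least $\eta$. At least $M\eta/2$ proposals have this property, except with probability at most $\exp(-M\eta/8)\le\exp(-h/2)$.

Every $Q'\in\mathcal C_{j+1}$ belongs to $\mathcal C_j$ or is a child of a member of $\mathcal C_j$. Indeed, the first alternative holds unless $t(Q')=j+R+1$. In that case, decrease a coordinate $k_i$ with $a_ik_i>0$. This lowers $t$ by an integer between $1$ and $\bar a\le R$, and does not increase $e$.

Lemma 4 now shows that level $j+1$ is good. Summing the exceptional probabilities over the cells and the levels gives

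$$\Pr(\text{level }J\text{ is not good})\lesssim J(J+R)^d\exp(-h/2). \tag{11}$$

*The output.* Condition on the proposals of a good level $J$, and put $\hat Z(E)=\sum_ir_i1_E(\omega_i)$. The contribution from the cells of $\mathcal C_J$ has variance at most $\bar rZ$. The remaining contribution is nonnegative and has mean $O(Z\exp(-cR))$, by Lemma 2 (b). Hence, for every $E$,

$$E\big|\hat Z(E)/Z-\pi_1(E)\big|\le\Delta:=\sqrt{c_1/(M\eta)}+c'\exp(-cR). \tag{12}$$

Choose $R$ to be a sufficiently large multiple of $\ln(1/\epsilon)$, rounded up. Then $1/(\theta\eta)\le\epsilon^{-c}(J+1)^{(m-1)(\nu+1)}$. For large $\kappa$, Eq. (3) implies Eq. (10), makes the probability in Eq. (11) at most $\epsilon/2$, and gives $\Delta\le\epsilon^2/4$.

Markov's inequality with $E=W$ proves the claim about $\hat Z$. Given the weighted points, the probability that $\hat\omega\in E$ differs from $\hat Z(E)/Z$ by at most $|1-\hat Z/Z|$. Therefore

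$$|\Pr(\hat\omega\in E)-\pi_1(E)|\le\epsilon/2+2\Delta\le\epsilon .$$

**(End of Proof)**

### 4.3 Proof of Corollary 1

Under the model, $X$ is normal. Its mean $\mu(\omega)$ and covariance $\Sigma(\omega)\succeq I$ are polynomials in $\omega$. Let $\mu^*,\Sigma^*$ be their true values, and put

$$K=|\mu-\mu^*|^2+\|\Sigma-\Sigma^*\|^2. \tag{13}$$

As a function of $(\mu,\Sigma)$, the Kullback information is smooth and has a unique, nondegenerate zero. Compactness gives $H\asymp K$ on $W$.

Let $\vartheta(\omega)$ be the natural parameter of this normal distribution. It satisfies $|\vartheta-\vartheta^*|\lesssim\sqrt H$. Let $\xi_n$ be $n^{-1/2}$ times the centered sum of the sufficient statistics $(X_i,X_iX_i^\top)$. Then

$$U:=\sum_i\ln\frac{p^*(X_i)}{p(X_i|\omega)}=nH-\sqrt n\,(\vartheta-\vartheta^*)\cdot\xi_n .$$

It follows that $|U-nH|\le nH/2+c|\xi_n|^2$. Since $E|\xi_n|^2$ does not depend on $n$, Eq. (1) holds with probability at least $1-\delta$, for a number $B$ independent of $n$. Theorem 1 gives (a).

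For (b), apply this argument to all candidates, with $\delta$ and $\epsilon$ divided by a sufficiently large constant. In the normalization $L=\exp(-U)$, a realizing model has $Z\gtrsim n^{-\lambda}$, by Lemma 2. A model that does not realize the truth has $\min_WK>0$, so its marginal likelihood is $O(\exp(-cn))$.

Equation (9) remains valid for such a model. By Markov's inequality, its estimate is $O(\epsilon^{-1}\exp(-cn))$ with the required probability. These models are thus negligible in both the exact and the estimated ratios. The other marginal likelihoods have small relative error by (a). **(End of Proof)**

### 4.4 Proof of Theorem 2

We construct a statistic that is invariant under exchanges and changes slowly under Metropolis updates. We work on the event that Eq. (1) holds with $K$ from Eq. (13). Constants may depend on the system, $\delta$ and $v$, but not on $n$ or the chain.

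*Geometry near the true parameters.* Let $O$ have the block rows $C,CA,\dots,CA^{T-2}$, and put $\Gamma=OD$. The covariance blocks satisfy $\Sigma_{1t}=\delta_{1t}I$ and

$$\Sigma_{i+1,t+1}-\Sigma_{it}=CA^{i-1}D\,(CA^{t-1}D)^\top .$$

Thus $\Sigma-I$ and $\Gamma\Gamma^\top$ are linear functions of each other.

The true matrix $\Gamma^*$ has rank $s$. Let $Y(\omega)$ be the distance from $\Gamma$ to the matrices of rank at most $s$. This function is Lipschitz on $W$, and Weyl's inequality gives $Y^4\lesssim K$.

At a zero of $K$, we have $\Gamma=(\Gamma^*,0)\Omega$ for an orthogonal matrix $\Omega$. The block Hankel matrix $(CA^{i+j}D)_{0\le i,j<q^*}$ then has rank $q^*$, by controllability and observability. Hence $\operatorname{rank}O\ge q^*\ge2$.

At the same point, the derivative of $\Sigma$ has rank at least two. To see this, choose $b$ with $\Gamma b\neq0$. The variation $ub^\top$ of $D$ changes $\Gamma\Gamma^\top$ to first order by $Ou(\Gamma b)^\top+\Gamma b(Ou)^\top$, which is nonzero whenever $Ou\ne0$.

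Put $S(y)=\{\omega\in W:K\le y^4\}$ and $V(y)=\operatorname{vol}S(y)$. Lemma 2 (a) gives $V(2y)\lesssim V(y)$. By compactness, the following hold on $S(y)$ for all sufficiently small $y$.

- The singular values satisfy $\sigma_s(\Gamma)\gtrsim1$ and $\sigma_{q^*}(O)\gtrsim1$.
- The set is covered by a fixed finite family of boxes. In each box, its sections parallel to some two coordinate axes have area $O(y^4)$.

The second statement follows from the inverse function theorem. Now

$$|\xi|^2\mathcal N(\xi|0,\sigma^2I)\lesssim\sigma^{2-d}\exp(-|\xi|^2/4\sigma^2).$$

Integrating first over the sections gives, uniformly in $\omega$ and $\sigma$,

$$\int_{S(y)}|\omega'-\omega|^2\,\mathcal N(\omega'|\omega,\sigma^2I)\,d\omega'\lesssim y^4. \tag{14}$$

*A volume estimate.* We claim that, for a small constant $y_1$,

$$\operatorname{vol}\big(S(y)\cap\{Y\le x\}\big)\lesssim(x/y)^\gamma V(y)\qquad(0<x\le y\le y_1). \tag{15}$$

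Write $D=(D_1,D_2)$, where $D_2$ has $q-s$ columns. Let $V(y,x)$ be the volume of $S(y)\cap\{\|OD_2\|\le x\}$.

The map $D\mapsto D\Omega$ preserves $W$, volume, $K$ and $Y$ for every orthogonal $\Omega$. Choose $\Omega$ by Haar measure, and let $\Omega_2$ consist of its last $q-s$ columns. Let $\Theta$ be the chordal distance between their span and the span of the last $q-s$ right singular vectors of $\Gamma$. Then

$$\sigma_s(\Gamma)^2\Theta^2\le\|\Gamma\Omega_2\|^2\le\sigma_1(\Gamma)^2\Theta^2+Y^2 .$$

The Grassmannian has dimension $s(q-s)$, so $\Pr(\Theta\le x)\asymp x^{s(q-s)}$ for $x\le1$. Averaging over $\Omega$ gives, for any fixed $c$ and small $y$,

$$x^{s(q-s)}\operatorname{vol}\big(S(y)\cap\{Y\le x\}\big)\lesssim V(y,2x),\qquad V(cy,2y)\lesssim y^{s(q-s)}V(y). \tag{16}$$

Next fix $(A,C,z_1,D_1)$ for which the section defining $V(y,2x)$ is nonempty. Put $\varrho'=(\varrho^2-\|D_1\|^2+y^2)^{1/2}\ge y$. The section is contained in

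$$\mathcal D_x=\{D_2:\|D_2\|\le\varrho',\ \|OD_2\|\le2x\}.$$

The volume of $\mathcal D_x$ is comparable to $\prod_{i=1}^q\min\{\varrho',x/\sigma_i(O)\}^{q-s}$. Since $\sigma_i(O)\asymp1$ for $i\le q^*$,

$$\operatorname{vol}\mathcal D_x\lesssim(x/y)^{q^*(q-s)}\operatorname{vol}\mathcal D_y .$$

Replacing a point of the section by any $D_2\in\mathcal D_y$ changes $\Sigma$ by $O(y^2)$ and leaves $\|D\|^2\le\varrho^2+y^2$. Multiplying $D$ by $\varrho/\sqrt{\varrho^2+y^2}=1-O(y^2)$ returns it to $W$. The resulting point lies in $S(cy)\cap\{\|OD_2\|\le2y\}$, and this scaling changes volumes by a bounded factor. Integration gives

$$V(y,2x)\lesssim(x/y)^{q^*(q-s)}V(cy,2y).$$

Together with Eq. (16), this proves Eq. (15).

Put $y_\beta=\min\{(n\beta)^{-1/4},y_1\}$. Equation (1) gives $Z_\beta\gtrsim V(y_\beta)$ and $\exp(-\beta U)\lesssim\exp(-n\beta K/B)$. Sum Eq. (15) over the shells with radii $\min\{2^iy_\beta,y_1\}$, using the doubling property of $V$. We obtain

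$$\pi_\beta\big(S(y_1)\cap\{Y\le x\}\big)\lesssim(x/y_\beta)^\gamma. \tag{17}$$

This is trivially valid for $x>y_\beta$ as well. The same summation, without the restriction on $Y$, shows that $nK$ is tight under $\pi_1$, uniformly in $n$.

*The slow statistic.* Let $\chi$ equal $1$ on $[0,1/2]$, vanish on $[1,\infty)$, and be linear in between. Define

$$\psi=(f-E_{\pi_1}f)\,\chi(n^{1/4}Y/R_0)\,\chi(K/y_1^4).$$

By tightness and $Y^4\lesssim K$, a large constant $R_0$ gives $\operatorname{Cov}_{\pi_1}(f,\psi)\ge v/2$ for large $n$. The function $\psi$ is bounded and has Lipschitz constant $O(n^{1/4})$. Equation (17) gives

$$\pi_\beta(\psi\neq0)\lesssim\max\{\beta,1/n\}^{\gamma/4}.$$

Consider a stationary Metropolis update $\omega\to\omega'$ at inverse temperature $\beta$. By reversibility,

$$E\big[(\psi(\omega')-\psi(\omega))^2\big]\le2E\big[1_{\{\psi(\omega)\ne0\}}(\psi(\omega')-\psi(\omega))^2\big]. \tag{18}$$

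For $\beta\le n^{-1/2}$, this is $O(n^{-\gamma/8})$. For $\beta>n^{-1/2}$, put $y^4=(\ln n)^2/(n\beta)$. The probability that $\omega'\notin S(y)$ is $O(1/n)$, because $Z_\beta\gtrsim n^{-\lambda}$. By Eq. (14), the right side of Eq. (18) is then at most a constant times

$$\beta^{\gamma/4}\sqrt n\,\frac{(\ln n)^2}{n\beta}+\frac1n\lesssim(\ln n)^2\,n^{-\min\{1/2,\gamma/8\}}.$$

The sum $\Psi=\sum_i\psi(\omega_i)$ is unchanged by exchanges. Its Dirichlet form $\mathcal E(\Psi)$, which is half its mean squared change in one step, therefore obeys the last bound. The replicas are independent in equilibrium, so $\operatorname{Cov}(f(\omega_1),\Psi)\ge v/2$.

The chain is reversible. The left side of Eq. (4) is thus the integral of $(1+x)/(1-x)$ against the spectral measure of $f(\omega_1)-E_{\pi_1}f$. By the Cauchy–Schwarz inequality, it is at least

$$\frac{2\operatorname{Cov}(f(\omega_1),\Psi)^2}{\mathcal E(\Psi)}-\operatorname{Var}_{\pi_1}f .$$

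This proves Eq. (4).

Finally, $\|D\|\gtrsim1$ on $S(y_1)$. For a uniform prior, the posterior is invariant under orthogonal changes of the state and of the process noise. Each entry of $D$ then has mean zero and variance $E\|D\|^2/q^2\gtrsim1$. A prior $\varphi\asymp1$ changes variances only by a bounded factor. **(End of Proof)**

## 5. Discussions

First, we return to the experiment in [1]. There $p=q=1$, $z_1=0$, and $H\asymp c^4d^4$ in the scalar parameters $(a,c,d)$. About $\ln n$ cells have comparable posterior masses, so the mass outside a small fixed neighborhood of $\{c=d=0\}$ is of order $1/\ln n$. Exact posterior samples therefore remain scattered along the two planes at moderate $n$. Such scatter does not by itself indicate a failure of the sampler. Theorem 2 shows that the concern raised in [1] is nevertheless justified for larger systems.

Second, the count for $m=1$ is nearly optimal among algorithms that know only values of $L$ and work under (A2). Take $W=[-1,2]$, a uniform prior, and $K=(\omega-\omega^*)^2$ with $\omega^*\in[0,1]$. Let $U$ be the smallest member of $\{1,2,4,\dots\}$ that is at least $nK$, and put $L=\exp(-U)$. Then Eq. (1) holds with $B=2$, and $L$ takes values in a set of size $O(\ln n)$ independent of $\omega^*$.

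With its random seed fixed, an algorithm making at most $\ln n/(5\ln\ln n)$ evaluations has at most $n^{1/5+o(1)}$ possible outputs. For uniform $\omega^*$, its output is within $n^{-1/4}$ of $\omega^*$ with probability tending to zero. The posterior mass of that interval tends to one. Thus order $\ln n/\ln\ln n$ evaluations are necessary.

Third, the result is not limited to LDS. The argument of Sect. 4.3 applies to any realizable submodel of a regular exponential family whose mean parameters are polynomials and stay in a compact subset of the interior. This includes factor analysis with noise variances bounded below. It also includes hidden Markov models of fixed length and Bayesian networks with hidden nodes, when the outcomes are finite and their probabilities are positive on $W$.

Last, we state the limits of the result. The model and the true distribution are fixed as $n$ grows. The constant $\kappa$ depends on the degree of a resolution and may be very large, so we make no claim of efficiency in high dimension or at practical sample sizes. Rounding errors have not been analyzed. Analytic models whose Kullback information is not comparable to a polynomial are not covered, and Theorem 2 concerns only spherical proposals.

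## 6. Conclusions

The present paper showed that algebraic singularities cause no polynomial cost in the sample size. The marginal likelihood and the posterior can be computed at a cost polynomial in $\ln n$ and $1/\epsilon$, without first analyzing the singularities of the model. For LDS, this yields Bayesian identification of the hidden dimension for every true system covered by the candidates, including systems on which the exchange method with spherical proposals is polynomially slow. It remains open whether $(\ln n)^{1+o(1)}$ operations suffice for every order $m$ of the pole.
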